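\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\def\R{{\mathbb R}}
\def\cP{{\mathcal P}}
\def\eps{\varepsilon}
\def\Pf{\noindent{\it Proof.$\;$}}
\def\qed{\hspace*{\fill}$\diamond$}

\begin{document}
\mainmatter

\title{Strongly Polynomial Max-Flow\\ on Abstract Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Max-flow on abstract networks}
\institute{}
\maketitle

\begin{abstract}
Hoffman's abstract flow problem asks for an optimal packing of ordered sets that satisfy a crossing axiom. The known combinatorial algorithms are weakly polynomial, and McCormick asked in 1996 for a strongly polynomial one. We show that a maximum flow and a minimum cut in an abstract network on $n$ elements can be found with $O(n^3)$ calls to a membership oracle and $n$ ordinary max-flow computations. We also give a combinatorial, strongly polynomial algorithm for Hoffman's full model with supermodular path weights, provided that an oracle finds a best path for given element prices. For weights induced by nonnegative element costs, the membership oracle again suffices.
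\end{abstract}

\section{Introduction}\label{sec:intro}
Let $G=(V,E)$ be a directed graph with arc capacities $c$, and let $\cP$ be the family of its paths from a source $s$ to a sink $t$. Ford and Fulkerson~\cite{FF56} stated the max-flow problem as the case $w\equiv 1$ of the packing problem
\begin{equation}\label{eq.primal}
\max \sum_{P\in\cP} w(P)x_P \quad\mbox{s.t.}\quad \sum_{P\ni e}x_P\le c_e\;\;(e\in E),\quad x\ge 0 .
\end{equation}
Hoffman~\cite{Hof74} noticed that their theorem needs no graph. It is enough that the members of $\cP$ are ordered sets and that, whenever two of them meet, the beginning of the first and the end of the second together contain a member of $\cP$. For such \emph{abstract networks} he proved that (\ref{eq.primal}) and its dual have integral optima for integral data, even if $w$ is only assumed to be supermodular under this crossing operation. The model thus includes minimum cost flows.

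\medskip
Hoffman's proof yields no efficient algorithm. The difficulty is that the crossing of two paths may skip elements and reorder the others, so that the pieces of an augmenting path need not fit together. McCormick~\cite{McC96} found a combinatorial algorithm for $w\equiv1$ that only asks an oracle whether a given set contains a path. Its running time grows with the logarithm of the capacities, and he asked for a strongly polynomial algorithm. Martens and McCormick~\cite{MM08} treated supermodular weights by a primal-dual method with a separation oracle, again in weakly polynomial time. Matuschke~\cite{Mat23} showed that shortest abstract paths can be found in strongly polynomial time. To our knowledge, the question for flows has remained open. (For $w\equiv1$ one can shrink the capacities by the method of Frank and Tardos~\cite{FT87}, which relies on lattice basis reduction. That method does not apply to the weights, which are exponentially many and given implicitly.)

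\medskip
We start from an observation of Faigle, Kern and Peis~\cite{FKP12} about a different generalization of network flows. In a regular space, shortest augmenting paths are pairwise conformal and closed under uncrossing, and this implies the Edmonds-Karp bound~\cite{EK72}. In an abstract network the same reasoning shows more: if all lengths are positive, the shortest paths are \emph{exactly the $(s,t)$-paths of an acyclic digraph}. The digraph depends on the lengths, but we can change the lengths in such a way that it always carries the current flow.

\medskip
With $n=|E|$, this reduces the case $w\equiv1$ to $n$ ordinary max-flow problems and $O(n^3)$ calls to McCormick's oracle (Theorem~\ref{t.max}). Our main result is a combinatorial, strongly polynomial algorithm with $O(n^3)$ augmentations for arbitrary real supermodular weights, given an oracle that finds a single best path for given element prices (Theorem~\ref{t.weighted}). For minimum cost flows with nonnegative element costs, McCormick's oracle is enough (Corollary~\ref{c.cost}).

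\section{Abstract networks}\label{sec:networks}
Let $E$ be a set of $n$ elements and $\cP\neq\emptyset$ a family of \emph{paths}. A path is a nonempty sequence of distinct elements of $E$, which we also regard as a set. For $e\in P$, let $(P,e]$ be the initial segment of $P$ ending with $e$, let $[e,P)$ be the final segment starting with $e$, and put $(e,P)=[e,P)\setminus\{e\}$. For $\ell\in\R^E$ and $F\subseteq E$ we write $\ell(F)=\sum_{e\in F}\ell_e$.

The pair $(E,\cP)$ is an \emph{abstract network} if for all $P,Q\in\cP$ and $e\in P\cap Q$ there is a path
$$
P\times_e Q\;\subseteq\;(P,e]\cup[e,Q).
$$
Nothing is assumed about the order of $P\times_eQ$. A function $w:\cP\to\R$ is \emph{supermodular} if always
$$
w(P\times_eQ)+w(Q\times_eP)\;\ge\; w(P)+w(Q).
$$
Examples are the functions $w(P)=T-a(P)$ with $T\in\R$ and $a\in\R^E_+$. A \emph{cut} is a subset of $E$ that meets every path.

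\medskip
The network is accessed through one of two oracles. Both return paths together with their order.
\begin{enumerate}
\item[(i)] The \emph{membership oracle} receives $F\subseteq E$ and returns a path contained in $F$, or reports that there is none.
\item[(ii)] The \emph{best-path oracle} receives $\ell\in\R_+^E$ and returns a path $P$ minimizing $\ell(P)-w(P)$, as well as $w(P)$.
\end{enumerate}
Our algorithms never evaluate the operation $\times$. The first lemma is a variant of Matuschke's version of Dijkstra's algorithm~\cite{Mat23}.

\begin{lemma}\label{l.dijkstra}
Let $\ell\in\R_+^E$ and $L=\min_{P\in\cP}\ell(P)$. With at most $2n+1$ calls to the membership oracle and $O(n^2)$ further operations, one can find a path of length $L$ and half-open intervals $I_e$ of length at most $\ell_e$ such that
$C_\tau=\{e\in E\mid \tau\in I_e\}$
is a cut for every $\tau\in[0,L)$.
\end{lemma}

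{\small\Pf Elements are first labelled and later scanned. A labelled element $e$ has a number $d(e)$ and an initial segment $A_e=(Q_e,e]$ of a path $Q_e$, with $\ell(A_e)\le d(e)$. We first scan a dummy $s$ with $d(s)=0$ and $A_s=\emptyset$. Afterwards we always scan a labelled, unscanned element with smallest label.

To scan $e$, ask for a path $P$ in the union of $A_e$ and the set of unlabelled elements. If there is none, the scan is complete. If $P\subseteq A_e$, stop and return $P$. Otherwise label the first element $g$ of $P$ outside $A_e$ with $d(g)=d(e)+\ell_g$ and $A_g=(P,g]$, and ask again. Each call labels an element or ends a scan. Labels never change, and the scans occur in nondecreasing order of labels. We claim that after every completed scan:
\begin{itemize}
\item[$(*)$] every path $P$ has a labelled element $g$ with $d(g)\le\ell((P,g])$ such that no element of $[g,P)$ has been scanned.
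\end{itemize}
This is clear after the scan of $s$. Let $e$ be scanned next. We may assume $e\in[g,P)$, so that $d(e)\le d(g)\le \ell((P,e])$. The path $Q_e\times_eP$ lies in $A_e\cup(e,P)$. So when the scan is complete, $(e,P)$ contains a labelled element $h$. Since $d(h)\le d(e)+\ell_h\le\ell((P,h])$, it can take the role of $g$.

By $(*)$, there is always an element left to scan. So the procedure stops during the scan of some $e$ with a path $P\subseteq A_e$, and $(*)$ gives $\ell(P)\le d(e)\le L$. Put $I_g=[d(g)-\ell_g,d(g))$ for labelled $g$ and $I_g=\emptyset$ otherwise. Given $\tau\in[0,L)$, consider the first moment at which an element with label greater than $\tau$ is selected. The labelled, unscanned elements then lie in $C_\tau$, and they form a cut by $(*)$.
\qed}

\section{The abstract flow problem}\label{sec:problem}
A feasible solution $x$ of (\ref{eq.primal}) is a \emph{flow}, and $\sum_Px_P$ is its \emph{value}. We assume $c>0$ throughout. (Elements of capacity zero can be withheld from the membership oracle, or charged a prohibitive length in the best-path oracle.) The dual of (\ref{eq.primal}) is
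\begin{equation}\label{eq.dual}
\min\sum_{e\in E}c_ey_e\quad\mbox{s.t.}\quad y(P)\ge w(P)\;\;(P\in\cP),\quad y\ge0 .
\end{equation}
Feasible solutions $x$ and $y$ are optimal if and only if $y(P)=w(P)$ whenever $x_P>0$ and $x$ saturates $e$ whenever $y_e>0$.

No flow has a value exceeding the capacity of a cut. The next lemma shows that we may charge paths for their length and still obtain a maximum flow.

\begin{lemma}\label{l.certificate}
Let $a\in\R^E_+$ and $T>a(E)$, and let $x$ and $y$ be optimal for the weights $w(P)=T-a(P)$. Then $x$ has maximum value, and one of the cuts $C_\tau$ that Lemma~\ref{l.dijkstra} yields for $\ell=a+y$ has capacity equal to this value.
\end{lemma}

{\small\Pf We have $L\ge T$. So for every path $P$ the intervals $I_e$, $e\in P$, cover $[0,T)$. If $x_P>0$, their total length is at most $\ell(P)=T$, and hence $|P\cap C_\tau|=1$ for all $\tau\in[0,T)$. The intervals $I_e$ with $y_e=0$ have total length at most $a(E)<T$. So for some $\tau\in[0,T)$ all elements of $C_\tau$ are saturated, and
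$c(C_\tau)=\sum_Px_P|P\cap C_\tau|=\sum_Px_P$.
\qed}

\section{Shortest path augmentation}\label{sec:shortest}
Our answer to McCormick's question is:

\begin{theorem}\label{t.max}
In an abstract network given by a membership oracle, a flow of maximum value and a cut of minimum capacity can be computed with $O(n^3)$ oracle calls and $n$ max-flow computations in digraphs with at most $2n+2$ nodes. The algorithm takes $O(n^4)$ steps. It only adds, subtracts and compares numbers, and the flow is integral if $c$ is.
\end{theorem}

We develop the two tools for the proof with an arbitrary supermodular $w$, since we need them again in Section~\ref{sec:weighted}.

\subsection{Path algebra}\label{sec:algebra}
Fix $\eps>0$ and a new symbol $r$, the \emph{return arc}. A \emph{price vector} $y$ has a component for each member of $E\cup\{r\}$. It defines \emph{lengths} and \emph{slacks}
$$
\ell_e=y_e+\eps\quad(e\in E),\qquad \sigma_y(P)=y_r+\ell(P)-w(P)\quad(P\in\cP).
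$$
We call $y$ \emph{feasible} if $y\ge0$ and all slacks are nonnegative. A path of slack zero is \emph{tight}.

Introduce nodes $s$, $t$ and $e^-,e^+$ for $e\in E$. We identify $e$ with the arc $(e^-,e^+)$ and $r$ with the arc $(t,s)$. A path $P=e_1\ldots e_k$ then becomes the directed path
$$
s,\;e_1^-,\;e_1^+,\;\ldots,\;e_k^-,\;e_k^+,\;t .
$$
Its arcs other than $e_1,\ldots,e_k$ are called \emph{links}. Let $N(y)$ be the digraph formed by $s$, $t$ and the union of all tight paths.

Uncrossing tight paths goes back to Hoffman~\cite{Hof74}. The conformality argument in the next proof is the counterpart of the one in~\cite{FKP12}.

\begin{lemma}\label{l.dag}
If $y$ is feasible, then $N(y)$ is acyclic, and every directed $(s,t)$-path of $N(y)$ is a tight member of $\cP$.
\end{lemma}

{\small\Pf Let $P$ and $Q$ be tight and $e\in P\cap Q$. Add the inequality
$$
\ell(P\times_eQ)\;\le\;\ell\big((P,e]\cup(e,Q)\big)\;\le\;\ell((P,e])+\ell((e,Q))
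$$
to its counterpart for $Q\times_eP$. With supermodularity we obtain
$$
0\;\le\;\sigma_y(P\times_eQ)+\sigma_y(Q\times_eP)\;\le\;\sigma_y(P)+\sigma_y(Q)\;=\;0 .
$$
So equality holds throughout, and $P\times_eQ$ is tight. Since all lengths are positive, $(P,e]$ and $(e,Q)$ are disjoint and $P\times_eQ$ is their union.

The disjointness, for all $e\in P\cap Q$, says that any two tight paths are \emph{conformal}: their common elements appear in the same order. In particular, $P\times_eQ$ is conformal with $P$ and with $Q$. Hence it is, as a sequence, $(P,e]$ followed by $(e,Q)$.

It follows by induction that every directed walk in $N(y)$ starting at $s$ is an initial part of a tight path. Indeed, if the walk agrees with the tight path $P$ up to $e^+$ and continues with a link of the tight path $Q$, then it agrees with $P\times_eQ$ up to and including that link. Finally, every arc of $N(y)$ can be reached from $s$. A directed cycle would therefore produce a path with a repeated element.
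\qed}

\medskip
A \emph{tight flow} is a nonnegative circulation $f$ on $N(y)+r$. A \emph{flow path} is a directed $(s,t)$-path in its support. By Lemma~\ref{l.dag}, $f$ decomposes into flow paths, and these are tight members of $\cP$. So we can work with arc flows and decompose them only at the end. We call $f$ \emph{complementary} if
$$
y_e>0\;\Longrightarrow\; f_e\ge c_e\qquad(e\in E).
$$
Note that $f$ is allowed to exceed the capacities.

\subsection{Changing the prices}\label{sec:prices}
Let $y$ be feasible and $f$ a complementary tight flow. A \emph{residual path} may traverse an arc $a$ of $N(y)$
\begin{itemize}
\item forward, if $a$ is a link or an element with $f_a<c_a$;
\item backward, if $f_a>0$ and $a$ is a link or an element with $y_a=0$.
\end{itemize}
It may traverse $r$ like a link if $y_r=0$, and not at all if $y_r>0$. All elements on a residual path have price zero.

The elements $e$ with $f_e>0$, their end nodes, and the nodes $s$ and $t$ are \emph{covered}. A set $S$ of covered nodes is \emph{closed} if no arc with positive flow may be traversed from $S$ to a node outside $S$. In particular, no link with positive flow has exactly one end in $S$. With $\chi$ the indicator function of a closed set $S$, define the direction $z$ by
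$$
z_a=\chi(u)-\chi(v)\quad\mbox{if $a=(u,v)$ is $r$ or a covered element,}
$$
and $z_e=0$ for uncovered elements. Since $S$ is closed, all $e\in E$ satisfy
\begin{equation}\label{eq.signs}
z_e=+1\;\Longrightarrow\;f_e\ge c_e,\qquad\quad z_e=-1\;\Longrightarrow\;y_e>0 .
\end{equation}

The slack of $P$ under $y+\theta z$ is $\sigma_y(P)+\theta z[P]$, where $z[P]=z_r+z(P)$. Deleting the covered element arcs splits $P$ into \emph{bridges}. A bridge leads from a covered node $u$ to a covered node $v$ and has no covered inner node. Summing the changes of $\chi$ around the cycle $P+r$ gives
\begin{equation}\label{eq.bridges}
z[P]=\sum_{\mbox{\scriptsize bridges }u\to v\mbox{\scriptsize\ of }P}\big(\chi(v)-\chi(u)\big).
\end{equation}
If a bridge $B$ from $u$ to $v$ lies in $N(y)$, we can precede it by a flow path up to $u$ and continue with a flow path from $v$. (These parts are empty if $u=s$ or $v=t$.) By Lemma~\ref{l.dag} the result is a tight path $P_B\in\cP$, and by (\ref{eq.bridges})
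\begin{equation}\label{eq.onebridge}
z[P_B]=\chi(v)-\chi(u).
\end{equation}

\begin{lemma}\label{l.step}
Let $S$ be closed and suppose that $z$ has a negative component. Let $\theta^*$ be the largest $\theta\ge0$ for which $y+\theta z$ is feasible. Then $f$ is tight and complementary for $y+\theta z$ whenever $0\le\theta\le\theta^*$. Moreover, one of the following holds.
\begin{itemize}
\item[(a)] $\theta^*=y_a$ for some $a$ with $z_a=-1$.
\item[(b)] $N(y+\theta^*z)$ contains a bridge from $S$ to a node outside $S$, and $\theta^*=\sigma_y(R)$ for some $R\in\cP$.
\end{itemize}
\end{lemma}

{\small\Pf The bridges of a flow path are links with positive flow. So by (\ref{eq.bridges}) the flow paths stay tight. By (\ref{eq.signs}), $f$ stays complementary.

If (a) fails, some path $Q$ with $z[Q]<0$ is tight for $y+\theta^*z$. By (\ref{eq.bridges}), one of its bridges $B$ leaves $S$. Form $R=P_B$ in $N(y+\theta^*z)$. Then $z[R]=-1$ by (\ref{eq.onebridge}), and so $\sigma_y(R)-\theta^*=0$.
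\qed}

\paragraph{Proof of Theorem~\ref{t.max}.}
We run a primal-dual method with $\eps=1$ and $w\equiv n+1$. It maintains integral feasible prices $y$ and a complementary tight flow $f$ with $f_e\le c_e$ for all $e$. In phase $\lambda=1,\ldots,n$ we have $y_r=n+1-\lambda$, so that all paths have length at least $\lambda$ and the tight ones have length $\lambda$. Initially $f=0$, $y_r=n$ and $y_e=0$ for $e\in E$. A phase has three steps.

\medskip
\emph{Step 1: construct $N(y)$.} For each $e\in E$, apply Lemma~\ref{l.dijkstra} to the lengths $2\ell$, with the length of $e$ reduced by one. The minimum is $2\lambda-1$ exactly if $e$ lies on a tight path, and then we obtain such a path $P_e$. By Lemma~\ref{l.dag}, all tight paths through $e$ have the same length up to $e$. So the paths $P_e$ contain all links at $s$ and at $t$.

Next, for each pair $e,g$ with $\ell((P_e,e])+\ell([g,P_g))=\lambda$, ask for a path in $F=(P_e,e]\cup[g,P_g)$. Any such path is tight and consists of all of $F$. If $(e^+,g^-)$ is a link of $N(y)$, then $(P_e,e]$ followed by $[g,P_g)$ is a tight path by Lemma~\ref{l.dag}, and by conformality it is the path returned. So $N(y)$ is the union of the tight paths found. This step takes $O(n^2)$ oracle calls.

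\medskip
\emph{Step 2: augment.} Increase $f_r$ as far as possible in $N(y)+r$, subject to $f_e\le c_e$ for all $e$ and $f_e=c_e$ for $y_e>0$. This is an ordinary max-flow problem in the residual network. Afterwards there is no residual path from $s$ to $t$.

\medskip
\emph{Step 3: change the prices.} Let $S$ be the set of covered nodes that can be reached from $s$ on residual paths. It is closed, and $z_r=-1$. By Lemma~\ref{l.step}, $\theta^*$ is an integer. In case (a) it is positive by (\ref{eq.signs}) and $y_r>0$. In case (b) it is positive because a bridge in $N(y)$ is a residual path and so cannot leave $S$. We may therefore replace $y$ by $y+z$.

\medskip
After phase $n$ we have $y_r=0$. Then $y$ and any path decomposition of $f$ satisfy complementary slackness for the weights $n+1-|P|$. Lemma~\ref{l.certificate} with $a\equiv1$ and $T=n+1$ shows that the flow is maximum, and a minimum cut is among the $O(n)$ distinct sets $C_\tau$. With a cubic max-flow algorithm (see~\cite{AMO93}), each phase takes $O(n^3)$ steps and preserves integrality. \qed

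\section{Weighted flows}\label{sec:weighted}
Our main result covers all of Hoffman's model.

\begin{theorem}\label{t.weighted}
Let an abstract network with real supermodular weights $w$ be given by a best-path oracle. Optimal solutions $x$ of (\ref{eq.primal}) and $y$ of (\ref{eq.dual}) can be computed with $O(n^3)$ augmentations and with a number of oracle calls and arithmetic operations that is polynomial in $n$ alone. For rational data, all intermediate numbers have polynomial encoding length.

The flow $x$ uses at most $n$ paths. It is integral if $c$ is integral, and $y$ is integral if $w$ is integral.
\end{theorem}

Besides additions, subtractions and comparisons, the algorithm only multiplies and divides by integers that are polynomially bounded in $n$.

\begin{corollary}\label{c.cost}
Let an abstract network be given by a membership oracle, and let $a\in\R^E_+$. For every $T\in\R$, problem (\ref{eq.primal}) with $w(P)=T-a(P)$ can be solved in strongly polynomial time. The same holds for finding a maximum flow of minimum cost $\sum_Pa(P)x_P$.
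\end{corollary}

{\small\Pf Lemma~\ref{l.dijkstra} provides the best-path oracle. For the second claim, take $T=a(E)+1$ and use Lemma~\ref{l.certificate}.
\qed}

\medskip
The algorithm follows the scaled out-of-kilter method of Edmonds and Karp~\cite{EK72}. It skips idle scales, an idea known from Orlin's algorithm for graphs~\cite{Orl93}.

From now on $\eps$ is a positive infinitesimal. Prices have the form $\alpha+\alpha'\eps$ with real $\alpha,\alpha'$ and are compared lexicographically, while flows remain real. The proofs of Lemmas~\ref{l.dag} and~\ref{l.step} are valid in this setting. A \emph{query} asks for a path of minimum slack under a nonnegative price vector of this kind. Section~\ref{sec:eps} reduces queries to oracle calls.

\subsection{Searching for an augmenting path}\label{sec:search}

\begin{lemma}\label{l.search}
Let $y$ be feasible and $f$ a complementary tight flow. Suppose that
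\begin{itemize}
\item[(i)] $(p,q)=(s,t)$ and $y_r>0$, or
\item[(ii)] $(p,q)=(e^-,e^+)$ for some $e$ with $f_e\ge c_e$, and $y_r=0$.
\end{itemize}
With $O(n^2)$ queries one can find feasible prices for which $f$ is still tight and complementary, such that the following holds. In case (i), we have $y_r=0$ or obtain a residual path from $p$ to $q$. In case (ii), we still have $y_r=0$ and obtain a residual path from $p$ to $q$.
\end{lemma}

{\small\Pf We grow a set $S$ of covered nodes from $S=\{p\}$ and record a residual walk from $p$ to each of its nodes. We stop when $q\in S$ or, in case (i), when $y_r=0$. If $S$ is not closed, an arc with positive flow gives a new node.

Let $S$ be closed. In case (i), $z_r=-1$. In case (ii), $z_r=0$ because $r$ may be traversed in both directions. Also $z_e=+1$, and a flow path $P$ through $e$ has $z[P]=0$. So in both cases $z$ has a negative component, and we make the \emph{price step} from $y$ to $y+\theta^*z$.

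We compute $\theta^*$ by Newton's method. Start with $\theta=\min\{y_a\mid z_a=-1\}$. While the query at $y+\theta z$ returns a path $Q$ of negative slack, we have $z[Q]<0$ and replace $\theta$ by $\sigma_y(Q)/|z[Q]|$. This lowers $\theta$ and keeps $\theta\ge\theta^*$. If the next path also has negative slack, then it is better than $Q$ at the new $\theta$ and no better at the old one. So the integer $|z[Q]|\le n+1$ decreases strictly, and we reach $\theta^*$ within $n+2$ queries.

If $\theta^*$ is the starting value, some $a$ with $z_a=-1$ now has price zero. Then either $a=r$ and we stop, or $a$ may be traversed backward out of $S$. Otherwise the last path $Q$ of negative slack has become tight, and by (\ref{eq.bridges}) it has a bridge leaving $S$. This bridge is a residual path, and we add its end node to $S$.

The recorded walks stay residual during later price steps. They consist of arcs with positive flow and of bridges, all with both ends in $S$. The prices of these arcs do not change, and each such bridge $B$ stays in $N(y)$ because $z[P_B]=0$ by (\ref{eq.onebridge}). Hence the search ends after at most $2n+1$ price steps. A residual walk from $p$ to $q$ contains a simple residual path.
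\qed}

\subsection{Scaling and rounding}\label{sec:scaling}
Put $M=12n^2$. We first describe how to \emph{round} a complementary tight flow $f$ that satisfies $f_e<c_e+\Delta$ for all $e\in E$, where $\Delta>0$ and $y_r=0$.

An arc is \emph{free} if it is $r$, a link with positive flow, or an element with flow below its capacity. An undirected cycle of free arcs contains a link. Push flow around the cycle so as to decrease this link, until some arc of the cycle ceases to be free. The links keep nonnegative flow, and by conservation so do all other arcs. After $O(n^2)$ such pushes on a copy of $f$, we have a complementary tight flow $f'$ with $f'_e<c_e+\Delta$ whose free arcs form a forest. Its support lies in that of $f$.

The \emph{margin} of a link is its flow, and the margin of an element is its capacity minus its flow. Call an arc \emph{wide} if it is $r$ or if it is free with margin at least $2n\Delta$ under $f'$. Let $H$ be the graph formed by the wide arcs and all elements. Extend the wide arcs to a maximal forest $F$ of $H$. Let $g$ be the unique circulation on $H$ with $g_e=c_e$ for all elements $e\notin F$, and put
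$$
\beta=\max\{\,|g_e-c_e|\;\mid\; e\in E\mbox{ is not wide}\,\}\qquad(\max\emptyset=0).
$$
The rounding \emph{succeeds} if $\beta\le\Delta/M$ and every wide link and wide element has margin at least $\Delta$ under $g$. In that case $g$ is nonnegative on all links, hence on all arcs, and so it is a tight flow. An element of positive price is not wide. Therefore
\begin{equation}\label{eq.rounded}
g_e\le c_e+\beta\quad\mbox{for all }e\in E,\qquad\quad g_e\ge c_e-\beta\quad\mbox{if }y_e>0 .
\end{equation}

\medskip
The algorithm is as follows. All searches are those of Lemma~\ref{l.search}.
\begin{enumerate}
\item If $w\le0$, return $x=0$ and $y=0$. Otherwise put $f=0$, $y_e=0$ for $e\in E$, $y_r=\max_P(w(P)-\eps|P|)$ and $\Delta=\max_ec_e$. While $y_r>0$, search from $s$ to $t$ and, unless $y_r$ has become zero, send $\Delta$ units along the residual path and $r$.
\item (\emph{$\Delta$-phase.}) While some element $e$ has $f_e\ge c_e+\Delta$, search from $e^-$ to $e^+$ and send $\Delta$ units along the residual path and backward through $e$.
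\item Round $f$.
\begin{enumerate}
\item If the rounding fails, keep $f$, halve $\Delta$ and go to 2.
\item If it succeeds with $\beta>0$, \emph{restart} as follows. For each element $e$ with $y_e>0$, choose a flow path of $f$ through $e$ and add $\beta$ units along this path and $r$ to $g$. Take the result as the new $f$, put $\Delta=\beta$ and go to 2.
\item If it succeeds with $\beta=0$, return a path decomposition of $g$ and the prices $y$ with $\eps$ set to zero.
\end{enumerate}
\end{enumerate}

\begin{lemma}\label{l.valid}
Throughout the algorithm, $f$ is a complementary tight flow. Step 1 makes at most $n$ augmentations. A phase makes at most $n(n+1)$ augmentations if it directly follows a restart, and at most $n$ otherwise.
\end{lemma}

{\small\Pf An augmentation increases the flow on an element only if that flow is below the capacity. So the new flow on that element is below its capacity plus $\Delta$. The only element of positive price whose flow can change is the element $e$ chosen in Step 2, and it keeps $f_e\ge c_e$. A restart preserves complementarity by (\ref{eq.rounded}).

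In Step 1 every element carries $0$ or $\Delta$ units. So $f_r\le n\Delta$, and there are at most $n$ augmentations. A phase begins with $f_e\le c_e+(n+1)\Delta$ for all $e$ after a restart, and with $f_e<c_e+2\Delta$ otherwise. This gives the other two bounds.

It remains to show that no flow becomes negative. It suffices that every link with positive flow carries at least $\Delta$ units, since the flow on any other arc is a sum of link flows. Before the first restart, all flows are multiples of the current $\Delta$. After a restart with value $\beta$, the same holds for the links that were not wide. A link that was wide starts with at least $M\beta$ units. Until the next restart it loses at most
$$
n(n+1)\beta+n(\beta/2+\beta/4+\cdots)\;\le\;3n^2\beta ,
$$
so it keeps more than $\beta\ge\Delta$ units.
\qed}

\subsection{The number of phases}\label{sec:phases}
A \emph{signed sum} is a number $\sum_e\alpha_ec_e$ with $\alpha\in\{-1,0,+1\}^E$. A $\Delta$-phase is \emph{critical} if some signed sum lies in $[\Delta/M,M\Delta]$.

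\begin{lemma}\label{l.critical}
After a phase that is not critical, the rounding succeeds.
\end{lemma}

{\small\Pf We use the following consequence of flow conservation three times: the value of a circulation on an arc of a forest is a combination, with coefficients $0,\pm1$, of its values on the arcs outside the forest.

First consider $f'$ and the forest of free arcs. Outside this forest, only elements with $c_e\le f'_e<c_e+\Delta$ carry flow. So the margin of a free link or element is within $n\Delta$ of a signed sum. If the arc is wide, this signed sum is at least $n\Delta$, and hence it exceeds $M\Delta$. So wide links and elements have margin greater than $(M-n)\Delta$ under $f'$.

Next consider $f'-g$ and the forest $F$. Outside $F$, this circulation can be nonzero only on at most $2n$ free links and at most $n$ elements. None of them is wide, so each of these values is less than $2n\Delta$ in modulus. Hence $|f'_a-g_a|\le6n^2\Delta$ for all arcs $a$. It follows that wide links and elements have margin at least $(M-n-6n^2)\Delta\ge\Delta$ under $g$, and that $\beta\le(6n^2+2n)\Delta<M\Delta$.

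Finally consider $g$ and $F$. For an element $e\in F$, the value $g_e$ is a signed sum that does not involve $c_e$. So $\beta$ is a signed sum. As the phase is not critical, $\beta<\Delta/M$.
\qed}

\medskip
The last argument shows that $\beta$ is a signed sum after any phase. The next lemma is a version of an observation of Goemans (see~\cite{Rad98}).

\begin{lemma}\label{l.sums}
If $b_1,\ldots,b_k$ are positive signed sums with $b_{i+1}\le b_i/M$ for all $i<k$, then $k<2n$.
\end{lemma}

{\small\Pf Otherwise consider the $M^{2n}$ numbers $\sum_{i=1}^{2n}\gamma_ib_i$ with $\gamma_i\in\{0,\ldots,M-1\}$. They are distinct, because $(M-1)\sum_{j>i}b_j<b_i$. Each is an integer combination of the capacities with coefficients of modulus less than $2nM$. So $M^{2n}\le(4nM)^n$, which means $M\le4n$, a contradiction.
\qed}

\begin{lemma}\label{l.count}
The algorithm stops after $O(n\log(2n))$ phases, with fewer than $2n$ restarts and $O(n^3)$ searches.
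\end{lemma}

{\small\Pf Lemma~\ref{l.sums} applies to the values $\beta$ of the successive restarts. From one phase to the next, $\Delta$ is at least halved. So if we select every $\lceil3\log_2M\rceil$-th critical phase, Lemma~\ref{l.sums} also applies to signed sums that make the selected phases critical. Thus there are $O(n\log(2n))$ critical phases. By Lemma~\ref{l.critical}, every other phase is followed by a restart or by termination. Lemma~\ref{l.valid} now gives $O(n^3)$ augmentations, and all searches but one lead to an augmentation.
\qed}

\subsection{Removing the infinitesimal}\label{sec:eps}

\begin{lemma}\label{l.coefficients}
The coefficient of $\eps$ in each price is always an integer of modulus $O(n^4)$.
\end{lemma}

{\small\Pf Integrality follows from Lemma~\ref{l.step}, since $\theta^*$ is always a price or a slack.

Write $y'_a$ for the coefficient of $\eps$ in $y_a$. Put $\pi(s)=0$ and $\pi(t)=-y'_r$. For any other node $v$ of $N(y)$, let $\pi(v)$ be the coefficient of $\eps$ in the length of a directed $(s,v)$-path in $N(y)$. By Lemma~\ref{l.dag}, the length of every directed $(s,t)$-path in $N(y)$ has $\eps$-coefficient $-y'_r$, because $w$ is real. So $\pi$ is well defined. It is constant along links, and it increases by $1+y'_e$ along an element $e$ and by $y'_r$ along $r$.

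Uncovered elements have price zero. So it suffices to bound the largest difference $D$ between the values of $\pi$ on two covered nodes. Initially $D\le n$. A restart changes no price and covers no new node.

Consider a search that begins with $D=D_0$. The recorded residual walks form a connected graph that contains no arc of positive price. So $\pi$ varies by at most $n$ on their nodes. A price step adds the same amount to $\pi$ at all covered nodes outside $S$, so the differences among these nodes are still at most $D_0$. After each price step, one of these nodes is joined to the recorded walks (through $r$, if $y_r$ has just become zero). Hence $D\le D_0+n$ throughout the search. The bound also holds after the augmentation, because newly covered nodes lie on the recorded walks. Lemma~\ref{l.count} completes the proof.
\qed}

\begin{lemma}\label{l.query}
Each query of the algorithm can be answered with $O(n^6)$ calls to the best-path oracle.
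\end{lemma}

{\small\Pf Apart from the initial query at zero prices, each query is made at a vector $y+\theta z$, where $k\theta$ is a price or a slack for some integer $1\le k\le n+1$. Substitute a real number $\delta$ for $\eps$. The slack of each path becomes an affine function of $\delta$. By Lemma~\ref{l.coefficients}, its slope is $j/k$ for an integer $j$ of modulus $O(n^6)$.

Choose $\delta>0$ such that all lengths are nonnegative for every substitution in $[0,\delta]$. Let $P_0$ and $P$ be the answers of the oracle at $0$ and at $\delta$. If $P$ is also optimal at $0$, then it is optimal on all of $[0,\delta]$ and answers the query.

Otherwise the slacks of $P_0$ and $P$ agree at some $\delta'\in(0,\delta]$, and we repeat with $\delta'/2$ in place of $\delta$. The new answer is strictly better than $P$ at $\delta'/2$ and no better at $\delta$. So it has a strictly larger slope, which can happen only $O(n^6)$ times.
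\qed}

\paragraph{Proof of Theorem~\ref{t.weighted}.}
Lemmas~\ref{l.search}, \ref{l.count} and~\ref{l.query} bound the numbers of augmentations, oracle calls and operations.

If $w\le 0$, the zero solutions are optimal. Otherwise the algorithm ends with $y_r=0$ and a tight flow $g$ that satisfies (\ref{eq.rounded}) with $\beta=0$. By Lemma~\ref{l.dag}, any path decomposition $x$ of $g$ is feasible for (\ref{eq.primal}) and uses only tight paths. Setting $\eps=0$ turns $y$ into a feasible solution of (\ref{eq.dual}) for which complementary slackness holds. So both solutions are optimal.

The cycle space of $H$ has dimension at most $n$, since only elements lie outside $F$. Removing as much flow as possible along a flow path and $r$ lowers the dimension of the cycle space of the support. So the greedy decomposition has at most $n$ paths. It is integral if $c$ is, because the values of $g$ are signed sums.

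By Lemma~\ref{l.step}, each price step changes prices by a price or a slack. So all prices are integer combinations of $\eps$ and polynomially many path weights, and the coefficients grow by a factor of at most $O(n)$ per step. In particular, the final $y$ is integral if $w$ is. For rational data, this also shows that the prices have encoding length polynomial in $n$ and the largest encoding length of a weight. The trial values $\theta$ and $\delta$ are computed directly from the prices and at most three path weights. Finally, all flow values are polynomially bounded multiples of $c(E)$, and their denominators arise only from $c$ and from $O(n\log(2n))$ halvings. \qed

\section*{Final remarks}
The best-path oracle asks for no more than a special case of (\ref{eq.primal}). To see this, put a new common first element in front of all paths, give all elements capacity one, and use the supermodular weights $w(P)-\ell(P)$ plus a large constant. An optimal flow then uses only best paths. So Theorem~\ref{t.weighted} says that, in Hoffman's model, packing paths reduces in strongly polynomial time to the special case of choosing one path. This oracle does give more information than a separation oracle for (\ref{eq.dual}), which may return any violated constraint. We have not decided whether separation alone allows a strongly polynomial algorithm for general supermodular weights.

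\medskip
Kappmeier, Matuschke and Peis~\cite{KMP14} showed that a maximum abstract flow over time, with transit times $a$ and time horizon $T$, is obtained by temporally repeating an optimal static flow for the weights $T-a(P)$. By Corollary~\ref{c.cost}, this static flow can be found in strongly polynomial time from the membership oracle alone.

\end{document}
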